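# DOMS: One Round of History Is Optimal for Inter-Step Parallel Optimization on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Inter-step parallel training computes many optimizer steps at once by solving the triangular system that defines the trajectory. Picard iteration, Anderson acceleration, kernel prediction and multigrid have all been proposed as the solver. It has not been known which solver is best, or how much history it must store. We answer both questions for high-dimensional training on Gaussian data, allowing nonconvex losses and any smooth Lipschitz optimizer, including SGD, Adam and AdamW. (i) We introduce a Depth-One Multisecant Solver (DOMS), which makes one query per trajectory vector in each round and stores only the current and previous rounds. (ii) For any fixed horizon and number of rounds, its normalized squared error in dimension $N$ exceeds that of **any** algorithm making $p$ queries per round by at most $O((p+1)/N)$, plus a Monte Carlo term. The competitor may use unlimited memory and computation. (iii) We give a recursion for the optimal error. (iv) For steady-state one-pass training we find a phase transition. Below it, the number of rounds needed is independent of the horizon. Above it, the best possible speedup is an explicit finite constant.

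## 1 Introduction

A training run is a long chain of dependent steps. Inter-step parallel methods treat all of its iterates as unknowns and refine them together, with one batch of parallel evaluations per round [1, 2, 3]. Their speed depends on the number of rounds.

Lu et al. [1] ask which solver best fits this system in high-dimensional training. They argue for a quasi-Newton method with a very short history, since every stored vector is as large as the model. Their analysis gives sufficient conditions for convergence. It does not say whether a deeper history, more processors or a different algorithm would need fewer rounds.

**Why an exact comparison matters.** In the language and vision experiments of [1], the quasi-Newton and Picard solvers differ by at most about ten percent in iteration count. Bounds with unspecified constant factors cannot rank such solvers. We therefore look for the smallest error that any solver can reach in a given number of rounds.

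**Our framework.** We study runs whose expensive operation is multiplication by a Gaussian matrix, such as a data matrix or a random Hessian. After any sequence of queries, the conditional mean of that matrix is a multisecant matrix and the remainder is Gaussian. DOMS forms the multisecant matrix from the last two rounds only. It averages the sequential run over the unexplored remainder and queries the result.

**Why this differs from existing optimality results.** Known exact optimality theorems concern linear algebra, or restrict the competitor to regular first-order iterations with boundedly many vectors. Here the target is a nonlinear trajectory. The competitor is any adaptive algorithm with $o(N)$ queries per round.

The paper makes three contributions.

1. **An optimal solver with depth-one memory.** DOMS is asymptotically optimal after every round and for every iterate (Theorem 4.2).
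2. **The exact optimal error.** It is obtained by iterating one map on $T\times T$ matrices (Theorem 4.4).
3. **The exact optimal speedup.** For one-pass training in a steady state, we determine when the speedup is bounded and compute its value (Theorem 5.2).

## 2 Related Work

**Inter-Step Parallelism.** DreamPropeller [3] and PASO [2] use Picard iteration, and EIPO [1] adds a depth-one Anderson correction. OptEx [4] predicts gradients with a Gaussian-process model, and its lower bound concerns its own algorithm. Araújo et al. [5] use multigrid in time. Gonzalez et al. [6] show that unpredictable dynamics make the residual minimization problem ill-conditioned. Theorem 5.2 gives an obstruction of this kind that applies to all solvers in our model.

**Anderson Acceleration and Quasi-Newton Solvers.** Anderson acceleration is a multisecant method [7]. The symmetric least-change matrix that we use is classical [8], and Hennig [9] interprets it as a Gaussian posterior mean. Our contribution is to show which secants can be discarded without loss.

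**Average-Case Optimality.** Pedregosa and Scieur [10] derive average-case optimal first-order methods for quadratics. Query lower bounds for random matrices appear in [11], and Chewi et al. [12] reduce adaptive queries on rotationally invariant matrices to block Krylov queries. The closest results in spirit are [13, 14]. They prove that Bayesian approximate message passing (AMP) is optimal among general first-order methods for estimating a planted signal. We take from them the idea of iterating a posterior mean.

**Mean-Field Dynamics.** Gaussian conditioning and state evolution are due to [15, 16], with extensions to nonseparable maps [17] and training dynamics [18]. Equation (4) below is of this known type. We rederive it jointly with the solver's queries, using a Gram–Schmidt representation like those in [19, 20]. Correlation maps for random networks appear in [21], and their branching-process interpretation appears in [22].

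## 3 Preliminary

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. All projectors are orthogonal, and $P^\perp=I-P$. A $\mathrm{GOE}(N)$ matrix is symmetric, with independent centered Gaussian entries on and above the diagonal. Their variance is $2/N$ on the diagonal and $1/N$ elsewhere.

**Sequential Procedure.** Let $W\sim\mathrm{GOE}(N)$. Collect the vectors produced by the run as the columns of $X=[x_1,\dots,x_T]$. Each is a known function of the earlier products with $W$, so
$$X=U(WX).\tag{1}$$

**Assumption 3.1 (Causal Lipschitz run).** *The map $U:\mathbb R^{N\times T}\to\mathbb R^{N\times T}$ is $C^1$ and $L$-Lipschitz, and $\|U(0)\|\le L\sqrt N$. Column $t$ of $U(Z)$ depends only on columns $1,\dots,t-1$ of $Z$.*

We write $X(A)$ for the unique solution of (1) with $A$ in place of $W$. The model covers the following cases.

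- **Random quadratics.** The Hessian is a known bounded matrix plus a multiple of $W$. One product gives one gradient.
- **Empirical risk on Gaussian data.** Let $N=n+d$, and let the data matrix $A$ be the off-diagonal $n\times d$ block of $W$. A mini-batch loss is $\sum_i\ell_i((A\Theta)_i)$, where $\Theta$ has a fixed number of columns. The $\ell_i$ are $C^2$, with uniformly bounded Hessians and gradients at zero. They may be nonconvex, as when $\Theta$ is the first layer of a network, and batches may be reused. The columns of $X$ are the weight vectors and backpropagated signals, padded with zeros. Access to $W$ is equivalent to access to $A$ and $A^\top$, because a solver can sample the diagonal blocks itself.
- **Structured data.** Known bounded factors in a data matrix $\Sigma_1A\Sigma_2$ can be absorbed into $U$. This includes Gaussian mixtures with *unknown* Gaussian class means and bounded signal-to-noise ratio. Given the labels, their data matrices have i.i.d. Gaussian columns.
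- **Optimizers.** SGD with momentum is linear in the gradients. Adam and AdamW qualify when $\epsilon,\beta_2>0$. Indeed, $\sqrt{\hat v_t}$ is a norm of a coordinate's gradient history and bounds $|\hat m_t|$ up to a constant. Hence $\hat m_t/(\sqrt{\hat v_t}+\epsilon)$ has a bounded continuous derivative. The map $U$ need not act coordinatewise.

**Parallel Solvers.** A *$(K,p)$-solver* knows $U$ and works for $K$ rounds. In each round it chooses at most $p$ vectors and receives their products with $W$. It then outputs estimates $\hat x_1,\dots,\hat x_T$. Its choices may be any measurable functions of earlier replies and private randomness.

For empirical risk, a gradient or Hessian-vector product takes a forward round and a backward round. We call these two rounds a *pass*. Picard iteration, EIPO, Anderson acceleration of any depth and Newton–Krylov methods are all solvers in this sense.

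## 4 Proposed Method

### 4.1 The Posterior Reformulation

The following standard fact [11, 15] describes what a solver knows.

**Lemma 4.1 (Multisecant posterior; proof in App. A.1).** *Let $P$ project onto the span of all queries made so far. Given the replies and the private randomness, $W$ has the law of*
$$\widehat W_P+P^\perp GP^\perp,\qquad \widehat W_P=WP+PW-PWP,\tag{2}$$
*where $G$ is an independent $\mathrm{GOE}(N)$ matrix.*

The matrix $\widehat W_P$ is the symmetric matrix of least Frobenius norm that reproduces every observed product. Given the queries, the best estimate of $X$ is the average of $X(\cdot)$ over (2). It remains to decide what to query and what to remember.

### 4.2 The Depth-One Multisecant Solver

DOMS queries its current estimate and applies (2) as if only the last two rounds had taken place.

> **Algorithm 1 (DOMS).**
>
> **Require:** map $U$, number of rounds $K$, number of samples $m$. Every $G_i$ below is a fresh $\mathrm{GOE}(N)$ matrix.
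>
> Set $M^{-1}=0$ and $M^0=\frac1m\sum_{i=1}^mX(G_i)$.
>
> **For** $k=1,\dots,K$:
>
> 1. Compute $WM^{k-1}$ in one parallel round.
> 2. Keep $(M^{k-1},WM^{k-1})$ and $(M^{k-2},WM^{k-2})$. Discard everything older.
> 3. Let $\Pi$ project onto the span of the columns of $M^{k-1}$ and $M^{k-2}$, and set
> $$M^k=\frac1m\sum_{i=1}^mX\big(\widehat W_\Pi+\Pi^\perp G_i\Pi^\perp\big).\tag{3}$$
>
> **Return** $M^K$.

The choice $m=\infty$ means exact expectation over $G_i$.

**Memory and cost.** DOMS is a $(K,T)$-solver, since the simulations in (3) do not access $W$. The matrices $G_i$ need not be formed. Their products can be sampled one at a time from Lemma 4.1, as in [20]. Apart from evaluating $U$, a simulation costs $O(T^2N)$ operations, and the storage is $O(TN)$ for every $K$.

**Relation to EIPO.** Both methods have depth one. EIPO uses a single secant for the stacked window. DOMS lets every step use the secants of all steps, and it averages over the unexplored directions.

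### 4.3 Convergence Analysis

**Theorem 4.2 (Optimality among all solvers; proof in App. A.2).** *Under Assumption 3.1, there is a constant $C_0=C_0(L,T,K)$ such that, for every $(K,p)$-solver and every $t\le T$,*
$$\frac1N\mathbb E\|M^K_t-x_t\|^2\;\le\;\frac1N\mathbb E\|\hat x_t-x_t\|^2+C_0\Big(\frac{p+1}{N}+\frac1m\Big).$$

**Remark 4.3.** The competitor's error has coefficient one. As $N,m\to\infty$, neither unlimited history nor $o(N)$ extra queries per round improves on DOMS. Some restriction on $p$ is necessary, because $N$ queries reveal $W$ in one round.

We next compute the optimal error. For a strictly upper triangular $R\in\mathbb R^{T\times T}$, let $\mathcal X(Z)$ solve
$$\mathcal X=U(Z+\mathcal XR).$$
Write $Z\sim\mathcal N_C$ when $Z$ has $N$ independent rows with law $\mathcal N(0,C)$. Define $C$ and $R$ by
$$C=\frac1N\mathbb E\,\mathcal X(Z)^\top\mathcal X(Z),\qquad R_{st}=\frac1N\mathbb E\operatorname{tr}\frac{\partial\mathcal X_t}{\partial Z_s}(Z),\qquad Z\sim\mathcal N_C.\tag{4}$$
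These equations are a forward recursion: the leading blocks of size $t-1$ determine those of size $t$.

For $0\preceq Q\preceq C$, take independent $Z\sim\mathcal N_Q$ and $\Xi,\Xi'\sim\mathcal N_{C-Q}$, and put
$$\Phi(Q)=\frac1N\mathbb E\,\mathcal X(Z+\Xi)^\top\mathcal X(Z+\Xi').\tag{5}$$
Conditional Jensen gives $0\preceq\Phi(Q)\preceq C$. Set $Q^{-1}=0$ and $Q^k=\Phi(Q^{k-1})$.

**Theorem 4.4 (Exact optimal error; proof in App. A.3).** *Fix $L,T,K$. Let $N\to\infty$ along any sequence of maps satisfying Assumption 3.1, with $T\le p=o(N)$. Then*
$$\inf_{(K,p)\text{-solvers}}\frac1N\mathbb E\|\hat x_t-x_t\|^2=C_{tt}-Q^K_{tt}+o(1).$$
*DOMS attains this value when $m\to\infty$. For $m=\infty$ and $1\le k\le K$, its iterates satisfy*
$$M^k=\mathbb E_{\Xi\sim\mathcal N_{C-Q^{k-1}}}\,\mathcal X\big(WM^{k-1}-M^{k-2}R+\Xi\big)\tag{6}$$
*up to an error whose expected squared norm is $o(N)$.*

**Remark 4.5.** Equation (6) shows why one round of history suffices. The older round enters only through $M^{k-2}R$, which is the Onsager correction of AMP. For coordinatewise maps, (4) and (5) are Gaussian integrals whose dimension depends only on $T$.

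## 5 The Optimal Speedup of One-Pass Training

### 5.1 Settings

In this section $T$ counts optimizer steps. Step $t=0,\dots,T-1$ uses a fresh data matrix $A_t\in\mathbb R^{B\times d}$ with i.i.d. $\mathcal N(0,1/d)$ entries. The labels $y_t$ are i.i.d., known and independent of the data. The gradient is
$$g_t=\frac dB A_t^\top\phi(A_tw_t,y_t).$$
Here $\phi(u,y)=\partial_u\ell(u,y)$ is $C^1$ in $u$, and both $\phi(0,y)$ and $\phi'=\partial_u\phi$ are bounded. The loss $\ell$ may be nonconvex. We let $d\to\infty$ with $d/B$ fixed.

The optimizer applies the same time-independent rule to each coordinate's state, which consists of its weight and buffers. For each $t$, the weight must be a $C^1$ function of the earlier gradients, with derivative bounded uniformly over initial states.

Given $c>0$, expectations of $\phi$ and $\phi'$ are taken over $u\sim\mathcal N(0,c)$ and $y$. Consider the scalar optimizer driven by
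$$g_t=(\mathbb E\phi')\,w_t+z_t,\qquad z_t\ \text{i.i.d.}\ \mathcal N(0,\sigma^2),\qquad \sigma^2=\frac dB\,\mathbb E\phi^2.\tag{7}$$

**Assumption 5.1 (Steady state).** *For some $c>0$ with $\sigma>0$, the recursion (7) has a stationary solution with $\mathbb Ew_t^2=c$ whose state is a fixed function of $(z_{t-1},z_{t-2},\dots)$. The initial states of the $d$ coordinates are drawn independently from this stationary law and are known to the solver.*

For this scalar solution define
$$\chi(s)=\frac dB\,\mathbb E[\phi'^2]\;\mathbb E\Big[\Big(\frac{\partial w_t}{\partial z_{t-s}}\Big)^2\Big],\qquad \mu=\sum_{s\ge1}\chi(s).$$
Informally, $\chi(s)$ is the mean-square effect of a weight perturbation $s$ steps later, transmitted through the fluctuation of one mini-batch Hessian.

Let $e(j,T)$ be the limit, as $d\to\infty$, of the smallest value of $\mathbb E\|\hat w_T-w_T\|^2/(cd)$ over $(2j,p)$-solvers, where $2T+1\le p=o(d)$. Such solvers use $j$ passes, while the sequential run uses $T$.

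### 5.2 Results

**Theorem 5.2 (Phase transition and optimal speedup; proof in App. A.4).** *Suppose Assumption 5.1 holds.*

*(a) If $\mu<1$, then $e(j,T)\le\mu^j$ for every $T$.*

*(b) If $1<\mu<\infty$, define*
$$S^*=\sup_{\theta>0}\Big\{-\frac1\theta\log\sum_{s\ge1}\chi(s)e^{-\theta s}\Big\}.$$
*Then $1\le S^*<\infty$, and there is $e_*>0$ such that*
$$\lim_{T\to\infty}e(\lfloor T/S\rfloor,T)=\begin{cases}0,&0<S<S^*,\\ e_*,&S>S^*.\end{cases}$$

In case (b), DOMS achieves every speedup below $S^*$ with vanishing error, and no solver achieves a larger one.

**Corollary 5.3 (SGD with weight decay).** *For $w_{t+1}=(1-\eta\lambda)w_t-\eta g_t$, put $\rho=1-(1-\eta\lambda-\eta\mathbb E\phi')^2$. A steady state exists whenever $c\rho=\eta^2\sigma^2>0$. In that case $\mu=c\,\mathbb E\phi'^2/\mathbb E\phi^2$, and for $\mu>1$,*
$$S^*=\sup_{\theta>0}\frac1\theta\log\frac{e^\theta-1+\rho}{\mu\rho}.$$
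*If also $\mu\rho\ge1$, then $S^*=1$.*

This follows because (7) becomes a first-order autoregression with $\chi(s)=\mu\rho(1-\rho)^{s-1}$. For example, $\ell(u)=-\cos u$ gives $\mu=c\coth c>1$. Its speedup is therefore bounded in every steady state.

**Corollary 5.4 (Least squares; proof in App. A.4).** *Take $\ell(u)=u^2/2$, plain SGD with $\eta>0$, and $\|w_0\|^2=d$. Relative to $\mathbb E\|w_T\|^2$, the optimal squared error after $j$ passes converges to*
$$\Pr\{\mathrm{Binomial}(T,\rho)>j\},\qquad \rho=\frac{\eta^2d/B}{(1-\eta)^2+\eta^2d/B}.$$
*At the fastest learning rate $\eta=B/(B+d)$, the optimal speedup as $T\to\infty$ is exactly $1+d/B$.*

### 5.3 Limitations and Discussion

The results are averages over a Gaussian instance whose law is known. They do not cover general data or labels generated by an unknown teacher. The dimension tends to infinity before the horizon does, and our constant $C_0$ grows quickly with $T$ and $K$.

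Theorems 4.2 and 4.4 apply to Adam without any stability or stationarity hypothesis. Theorem 5.2 assumes a steady state, which we have constructed only for SGD.

We count rounds of products with the data. The simulations in (3) are cheap relative to these products when $N$ is large, but they are sequential in $t$. We make no claim about wall-clock time.

## 6 Conclusion

For high-dimensional training on Gaussian data, an asymptotically optimal inter-step solver exists and is a multisecant method with one round of history. Its error follows an explicit recursion. For steady-state one-pass training, that recursion determines the largest speedup available to any solver.

## A Proof Appendix

### A.1 Notation and Basic Lemmas

For a random matrix $Y$, we write $Y=O(\delta)$ if $(\mathbb E\|Y\|^q)^{1/q}\le C_q\delta$ for every $q\ge1$, where $C_q$ depends only on $q,L,T,K$. Such bounds multiply by Hölder's inequality and are preserved by conditional expectation. Recall that $\|W\|_{\rm op}=O(1)$.

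**Proof of Lemma 4.1.** Induct on the rounds. Given the past, the next queries are fixed, and $P^\perp WP^\perp$ is a GOE block on the range of $P^\perp$. Choose an orthonormal basis of that range whose first vectors span the new query directions. The replies reveal exactly the corresponding rows and columns. By orthogonal invariance, the remaining block is independent of them and has the same entry variances. Finally, $\widehat W_P=W-P^\perp WP^\perp$. ∎

**Lemma A.1 (Stability).** *Let $\Lambda(A)=L\sum_{j=0}^{T-1}(L\|A\|_{\rm op})^j$. Then*
$$\|X(A)\|\le\Lambda(A)\sqrt N,\qquad \|X(A')-X(A)\|\le\Lambda(A')\,\|(A'-A)X(A)\|.$$
*The map $X(\cdot)$ is $C^1$, and $DX(A)[\Delta]=J_A(\Delta X(A))$ for a linear operator $J_A$ of norm at most $\Lambda(A)$.*

*Proof.* Fix a matrix $Y$, and let $D_t$ be the norm of the first $t$ columns of $X(A')-Y$. Causality gives
$$D_t\le L\|A'\|_{\rm op}D_{t-1}+\|U(A'Y)-Y\|,\qquad D_0=0.$$
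Taking $Y=0$ and $Y=X(A)$ proves the two inequalities. Differentiating (1) gives $J_A=\sum_{j=0}^{T-1}(DU\circ A)^jDU$, since $DU\circ A$ is strictly block triangular. ∎

We use two Gaussian estimates. First, let $G\sim\mathrm{GOE}(N)$, fix $Y\in\mathbb R^{N\times T}$, and let $\mathcal K$ be a fixed linear map of rank at most $rT$. Since $\operatorname{Var}\langle Y',GY\rangle\le2\|Y'\|^2\|Y\|^2/N$ for every $Y'$,
$$(\mathbb E\|\mathcal K(GY)\|^q)^{1/q}\le C_q\sqrt r\,\|\mathcal K\|_{\rm op}\|Y\|/\sqrt N.\tag{8}$$

The second is the Maurey–Pisier inequality [23]. Let $G,G'$ be independent copies of a centered Gaussian vector. Let $F$ be a vector-valued $C^1$ map such that $F$ and $DF$ grow at most polynomially. For $q\ge1$,
$$\mathbb E\|F(G)-\mathbb EF(G)\|^q\le(\pi/2)^q\,\mathbb E\|DF(G)[G']\|^q.\tag{9}$$

### A.2 Proof of Optimality in Theorem 4.2

Run the competitor and DOMS side by side on the same $W$. Let $\mathcal F_k$ be generated by all their private randomness and all their replies through round $k$. Let $P_k$ project onto the span of all their queries through round $k$, with $P_0=0$.

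For $k\ge1$, the projector $P_k$ is $\mathcal F_{k-1}$-measurable and has rank at most $K(p+T)$. Define
$$Y^k=\mathbb E[X\mid\mathcal F_k],\qquad Y^{-1}=0.$$

#### A.2.1 Phase 1: Low-Dimensional Projections of the Posterior

**Lemma A.2.** *Let $k\ge0$, and let $S$ be an $\mathcal F_k$-measurable projector of rank at most $r$, where $r\ge1$. There is an $\mathcal F_k$-measurable $T\times T$ matrix $\widehat R=O(1)$ such that*
$$S(X-Y^k)=O(\sqrt r),\tag{10}$$
$$SW(X-Y^k)=SP_k^\perp Y^k\widehat R+O(\sqrt r).\tag{11}$$

*Proof.* Condition on $\mathcal F_k$, and write $P=P_k$, $Y=Y^k$ and $W=\widehat W_P+P^\perp GP^\perp$. Put $\Delta=P^\perp G'P^\perp$. The derivatives of the two left sides in direction $G'$ are
$$SJ_W(\Delta X)\qquad\text{and}\qquad S\Delta(X-Y)+SWJ_W(\Delta X).$$
Apply (9), then (8) in $G'$, then Lemma A.1, and average over $\mathcal F_k$. Each left side is within $O(\sqrt r)$ of its conditional mean. The first mean is zero, which proves (10).

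The second mean is $SP^\perp\mathbb E[GP^\perp X\mid\mathcal F_k]$. Gaussian integration by parts states that $\mathbb E[GF(G)]=\mathbb E[G'\,DF(G)[G']]$. Also, for every fixed matrix $H$,
$$\mathbb E[G'HG']=\big((\operatorname{tr}H)I+H^\top\big)/N.$$
Let $J_{ts}$ be the $N\times N$ blocks of $J_W$. Put $H_{ts}=P^\perp J_{ts}P^\perp$ and $\gamma_{st}=\operatorname{tr}H_{ts}/N=O(1)$. Taking $F=P^\perp X$ gives
$$\mathbb E[GP^\perp x_t\mid\mathcal F_k]=\sum_s\mathbb E\big[(\gamma_{st}I+H_{ts}^\top/N)P^\perp x_s\mid\mathcal F_k\big].$$
The terms containing $H_{ts}^\top/N$ are $O(N^{-1/2})$.

Set $\widehat R_{st}=\mathbb E[\gamma_{st}\mid\mathcal F_k]$. Then
$$\mathbb E[\gamma_{st}x_s\mid\mathcal F_k]=\widehat R_{st}Y_s+v,\qquad v=\mathbb E[\gamma_{st}(x_s-Y_s)\mid\mathcal F_k].$$
The projector $S_v$ onto $v$ is $\mathcal F_k$-measurable and has rank at most one. By (10),
$$v=\mathbb E[\gamma_{st}S_v(x_s-Y_s)\mid\mathcal F_k]=O(1).$$
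This proves (11). ∎

#### A.2.2 Phase 2: Resampling the Discarded Information

**Proposition A.3.** *Let $\delta=\sqrt{p+1}+\sqrt{N/m}$. For $0\le k\le K$,*
$$P_kX=M^{k-1}+O(\delta),\qquad Y^k=M^k+O(\delta).\tag{12}$$

*Proof.* Let $\overline M^k$ be the exact expectation over the fresh matrices $G_i$ in the definition of $M^k$. Before these matrices are drawn, the summands are conditionally i.i.d. and of size $O(\sqrt N)$. The Marcinkiewicz–Zygmund inequality for Hilbert-space-valued sums gives
$$M^k-\overline M^k=O(\sqrt{N/m}).$$
Since $\overline M^0=Y^0$, $P_0=0$ and $M^{-1}=0$, claim (12) holds for $k=0$.

Assume it holds for $k-1$. Let $\Pi$ be the projector used by DOMS in round $k$. Its range lies in that of $P_k$, so
$$S=P_k-\Pi$$
is an $\mathcal F_{k-1}$-measurable projector. It covers the queried directions that DOMS ignores, and $SM^{k-1}=SM^{k-2}=0$.

**Step 1: The trajectory nearly avoids the ignored directions.** Apply (10) at time $k-1$ with the projector $P_k$. Since $P_kM^{k-1}=M^{k-1}$,
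$$P_kX=P_kY^{k-1}+O(\delta)=M^{k-1}+O(\delta).$$
This is the first claim of (12). It also gives
$$SX=O(\delta),\qquad P_k^\perp X=X-Y^{k-1}+O(\delta).\tag{13}$$

**Step 2: The unexplored part is not mapped into them.** Take the conditional expectation, given $\mathcal F_{k-1}$, of the first claim of (12) at $k-1$. This gives $P_{k-1}Y^{k-1}=M^{k-2}+O(\delta)$. Hence
$$P_{k-1}^\perp Y^{k-1}=M^{k-1}-M^{k-2}+O(\delta).$$
By (13), and by (11) at time $k-1$,
$$SWP_k^\perp X=S(M^{k-1}-M^{k-2})\widehat R+O(\delta)=O(\delta).\tag{14}$$
This is the only step that needs the older round.

**Step 3: Resample.** Take a new independent $G\sim\mathrm{GOE}(N)$ and define
$$W'=W+\Pi^\perp(G-W)S+S(G-W)P_k^\perp.$$
Use the decomposition $I=\Pi+S+P_k^\perp$. The matrix $W'$ takes its $(S,S)$, $(S,P_k^\perp)$ and $(P_k^\perp,S)$ blocks from $G$, and all other blocks from $W$.

By Lemma 4.1, the conditional law of $W'$ given $\mathcal F_k$ is that of $\widehat W_\Pi+\Pi^\perp G\Pi^\perp$. Thus
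$$\mathbb E[X(W')\mid\mathcal F_k]=\overline M^k.$$
On the other hand,
$$(W'-W)X=\Pi^\perp(G-W)SX+SGP_k^\perp X-SWP_k^\perp X.$$
The three terms are $O(\delta)$ by (13), (8) and (14), respectively. Since $\|W'\|_{\rm op}=O(1)$, Lemma A.1 gives $X(W')-X=O(\delta)$. Conditioning on $\mathcal F_k$ yields $\overline M^k-Y^k=O(\delta)$, which completes the induction. ∎

#### A.2.3 Phase 3: Comparison with the Competitor

Both $M_t^K$ and $\hat x_t$ are $\mathcal F_K$-measurable. Conditional expectation is an orthogonal projection, so
$$\mathbb E\|M_t^K-x_t\|^2=\mathbb E\|Y_t^K-x_t\|^2+\mathbb E\|M_t^K-Y_t^K\|^2.$$
The first term is at most $\mathbb E\|\hat x_t-x_t\|^2$. The second is at most $C_0(p+1+N/m)$ by (12). Dividing by $N$ proves Theorem 4.2. ∎

### A.3 Proof of the Exact Error in Theorem 4.4

By Theorem 4.2, it suffices to analyze DOMS with $m=\infty$. For matrices with $N$ rows, write $Y\approx Y'$ if $\|Y-Y'\|/\sqrt N\to0$ in probability. All normalized quantities below have bounded moments of every order, so these limits also hold in $L^2$.

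Induction on $t$ in (4) shows that $C$, $R$, $\|\mathcal X(0)\|/\sqrt N$ and the Lipschitz constant of $\mathcal X$ are bounded in terms of $L$ and $T$.

**Step 1: A joint Gaussian representation.** List the columns of $M^0,\dots,M^{K-1}$, followed by $x_1,\dots,x_T$. Each vector is determined by the products of $W$ with its predecessors. Apply Gram–Schmidt, choosing a new orthogonal direction by a fixed measurable rule whenever a residual vanishes. This gives an orthonormal frame $V=[v_1,\dots,v_h]$, where $h=(K+1)T$.

Let $V_j=[v_1,\dots,v_j]$. With independent standard Gaussian vectors $\xi_j$, set
$$\Gamma_j=\sqrt N\Big((I-V_jV_j^\top)Wv_j+\frac{v_j^\top Wv_j}{\sqrt2}\,v_j\Big)+V_{j-1}V_{j-1}^\top\xi_j.$$
By Lemma 4.1, each $\Gamma_j$ is standard Gaussian given the past. Thus $\Gamma=[\Gamma_1,\dots,\Gamma_h]$ has i.i.d. standard Gaussian entries.

For $i<j$, symmetry gives $\sqrt N\,v_i^\top Wv_j=\Gamma_i^\top v_j$. In particular, $\Gamma_1,\dots,\Gamma_j$ determine $Wv_j$. For $i\ge j$, we have $\Gamma_i^\top v_j=O(1)$. Therefore $\sqrt N\,WV=\Gamma+V\Gamma^\top V+O(1)$. For any $Y=\sqrt N\,Va$ with $a=O(1)$,
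$$WY=\Gamma a+V\Gamma^\top Y/\sqrt N+O(1).\tag{15}$$

**Step 2: Two uniformity facts.** Consider normalized inner products such as $\mathcal X(\Gamma a)^\top\mathcal X(\Gamma a)/N$ and $\Gamma^\top\mathcal X(\Gamma a)/N$. For fixed $a$ in a bounded set, their entries have variance $O(1/N)$ by the Gaussian Poincaré inequality. They are also $O(1)$-Lipschitz in $a$, whose dimension is fixed. A finite net shows that they differ from their means by $o(1)$ in probability, uniformly in $a$. We may therefore substitute a random $a=O(1)$, even one that depends on $\Gamma$.

Next, suppose that $a$ has at least as many rows as columns and that $a^\top a-Q\to0$ for some bounded $Q\succeq0$. Write $a=u(a^\top a)^{1/2}$, where $u$ has orthonormal columns. Then $a'=uQ^{1/2}$ satisfies $a'^\top a'=Q$ and $a-a'\to0$. Identities for the means that hold at Gram matrix $Q$ thus hold at $a$ up to $o(1)$. No invertibility is needed.

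**Step 3: The sequential run.** Put $A=V^\top X/\sqrt N$, so that $A^\top A=X^\top X/N$. We claim that
$$X\approx\mathcal X(\Gamma A),\qquad WX\approx\Gamma A+XR,\qquad A^\top A-C\to0.\tag{16}$$
Suppose this holds for the first $t-1$ columns and the corresponding leading block. Causality and Lipschitz continuity give $x_t\approx\mathcal X_t(\Gamma A)$.

Let $a$ be deterministic, and suppose that $a^\top a$ agrees with $C$ on the leading block of size $t-1$. By (4) and Gaussian integration by parts,
$$\frac1N\mathbb E\langle\mathcal X_s(\Gamma a),\mathcal X_t(\Gamma a)\rangle=C_{st}\quad(s\le t),\qquad \frac1N\mathbb E\,\Gamma^\top\mathcal X_t(\Gamma a)=(aR)_t.$$
Step 2 now gives $\langle x_s,x_t\rangle/N-C_{st}\to0$ and $\Gamma^\top x_t/N-(AR)_t\to0$. Substituting into (15) gives $Wx_t\approx(\Gamma A+XR)_t$. This proves (16) by induction.

**Step 4: The solver.** Apply Proposition A.3 with a competitor that queries $v_{(k-1)T+1},\dots,v_{kT}$ in round $k$. Then $P_k=V_{kT}V_{kT}^\top$ and $\delta$ is a constant. Define
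$$A^k=V^\top M^{k-1}/\sqrt N,\qquad \mathcal X^k(Z)=\mathbb E_{\Xi\sim\mathcal N_{C-Q^{k-1}}}\mathcal X(Z+\Xi).$$
Only the first $kT$ rows of $A^k$ can be nonzero, and $M^{k-1}=\sqrt N\,VA^k$. We prove by induction on $k\ge0$ that
$$M^k\approx\mathcal X^k(\Gamma A^k),\qquad (M^k)^\top M^k/N-Q^k\to0.\tag{17}$$

The induction hypothesis, or $A^0=0$ when $k=0$, gives $(A^k)^\top A^k-Q^{k-1}\to0$. By (12), the first $kT$ rows of $A-A^k$ tend to zero. Let $A'$ be the remaining rows of $A$, and let $\Gamma'$ be the corresponding columns of $\Gamma$. By (16),
$$X\approx\mathcal X(\Gamma A^k+\Gamma'A'),\qquad A'^\top A'-(C-Q^{k-1})\to0.$$

Let $\mathcal G$ be generated by the first $kT$ columns of $\Gamma$. These determine the replies through round $k$, and are determined by those replies and the auxiliary noise $\xi$. Hence $\mathbb E[X\mid\mathcal G]=Y^k$. The matrix $\Gamma'$ is independent of $\mathcal G$.

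The matrix $D=M^k-\mathcal X^k(\Gamma A^k)$ is $\mathcal G$-measurable. Apply Step 2 conditionally on $\mathcal G$ to the function $a\mapsto\langle D,\mathcal X(\Gamma A^k+\Gamma'a)\rangle/N$. It gives
$$\langle D,X-\mathcal X^k(\Gamma A^k)\rangle/N\to0.$$
By (12), also
$$\mathbb E\langle D,M^k-X\rangle=\mathbb E\langle D,M^k-Y^k\rangle=O(\sqrt N).$$
Adding the two expectations shows that $\mathbb E\|D\|^2=o(N)$. This is the first claim of (17).

When $a^\top a=Q^{k-1}$, the expected normalized Gram matrix of $\mathcal X^k(\Gamma a)$ is $\Phi(Q^{k-1})=Q^k$. Step 2 therefore gives the second claim.

**Step 5: Conclusion.** By (12), (16) and (17),
$$\frac1N\mathbb E\|M_t^K-x_t\|^2=\frac1N\big(\mathbb E\|x_t\|^2-\mathbb E\|Y_t^K\|^2\big)+o(1)=C_{tt}-Q^K_{tt}+o(1).$$

Finally, if $a^\top a=Q^{k-2}$, integration by parts gives $\mathbb E\,\Gamma^\top\mathcal X^{k-1}(\Gamma a)/N=aR$. Thus $\Gamma^\top M^{k-1}/N-A^{k-1}R\to0$. Equation (15) yields
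$$WM^{k-1}\approx\Gamma A^k+M^{k-2}R.$$
Substituting this into (17) proves (6). ∎

### A.4 Proof of the Phase Transition in Theorem 5.2

**Step 1: Reduction to one coordinate.** Take $N=d+TB$, with one weight block and $T$ data blocks. Identify $A_t$ with $\sqrt{N/d}$ times the block of $W$ that joins data block $t$ to the weight block. The columns of $X$ are
$$w_0,u_0,w_1,u_1,\dots,w_T,\qquad u_t=\phi(A_tw_t,y_t).$$
Each $w_t$ lies in the weight block, and $u_t$ lies in data block $t$.

Condition on the initial states and labels. Almost surely, Assumption 3.1 holds for all large $d$ with a fixed $L$. By the uniform law of large numbers, the coordinate averages in (4) and (5) converge to their expectations.

We now evaluate (4). No column before $u_t$ is supported in data block $t$. In $\mathcal X$, the column $u_t$ therefore depends only on data block $t$ of $Z_{w_t}$. Its preactivations are i.i.d. $\mathcal N(0,c_t)$, where $c_t=\mathbb E\|w_t\|^2/d$. The only entry in column $u_t$ of $R$ that can be nonzero is
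$$R_{w_t,u_t}=\frac BN\sqrt{\frac Nd}\,\mathbb E\phi'.$$
The gradient passed to the optimizer is $\frac dB\sqrt{N/d}$ times the weight block of $Z_{u_t}+R_{w_t,u_t}w_t$. This equals $(\mathbb E\phi')w_t+z_t$, where $z_t$ has entry variance $\frac dB\mathbb E\phi^2$.

The $u_t$ have disjoint supports. Both $C$ and every $Q^k$ are therefore diagonal on these columns, so the noises are independent across time, jointly for the two copies in (5). We have recovered (7). Under Assumption 5.1, induction gives $c_t\to c$ for every $t$.

Let $f_t^k$ be the limit of $Q^k_{w_t,w_t}/C_{w_t,w_t}$, with $f_t^{-1}=0$. Define
$$\psi(f)=\frac{\mathbb E[\phi(u,y)\phi(u',y)]}{\mathbb E\phi^2},$$
where $u,u'$ are jointly Gaussian and centered, with variance $c$ and correlation $f$. By (5), the normalized overlap of $u_t$ at level $k+1$ is $\psi(f_t^k)$. Consequently,
$$f_t^{k+2}=\mathbb E[w_tw_t']/c.\tag{18}$$
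Here $w,w'$ are two scalar runs with the same initial state, whose noises at each time $r\ge0$ have correlation $\psi(f_r^k)$.

**Step 2: A branching process.** Expand the stationary weight in orthonormal Hermite polynomials:
$$w_t=\sum_\alpha b_\alpha\prod_{s\ge1}H_{\alpha_s}(z_{t-s}/\sigma),\qquad \sum_\alpha b_\alpha^2=c.$$
Let $\alpha$ be a random multi-index with law $b_\alpha^2/c$. The two runs share their initial state, which we realize by giving them the same noises at negative times. Mehler's formula turns (18) into
$$f_t^{k+2}=\mathbb E_\alpha\prod_{s=1}^t\psi(f^k_{t-s})^{\alpha_s}.\tag{19}$$
The same formula shows that $\psi$ is the generating function of a nonnegative integer random variable $\nu$. The Hermite identity for the mean square of a derivative gives
$$\mathbb E\nu=\frac{c\,\mathbb E\phi'^2}{\mathbb E\phi^2},\qquad \mathbb E\alpha_s=\frac{\sigma^2}{c}\,\mathbb E\Big[\Big(\frac{\partial w_t}{\partial z_{t-s}}\Big)^2\Big].$$

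Start a branching process with one individual born at time zero. Each individual independently draws $\alpha$. Its number of children at age $s$ is a sum of $\alpha_s$ independent copies of $\nu$. This number has mean $\chi(s)$.

Let $\tau_j$ be the first birth time in generation $j$, or $\infty$ if that generation is empty. Conditioning on the first generation shows that $\Pr\{\tau_j>t\}$ obeys (19) when $j$ increases by one. It also vanishes for $j=0$ and $t\ge0$. Hence
$$f_t^{2j-1}=\Pr\{\tau_j>t\}.$$
By Theorem 4.4, $e(j,T)=1-f_T^{2j}$. The optimal error is nonincreasing in the number of rounds, so
$$\Pr\{\tau_{j+1}\le T\}\le e(j,T)\le\Pr\{\tau_j\le T\}.\tag{20}$$

**Step 3: The two phases.** Generation $j$ has expected size $\mu^j$. Markov's inequality and (20) prove (a).

For (b), put $F(\theta)=\sum_s\chi(s)e^{-\theta s}$. Kingman's first-birth theorem [24] states that, if $1<F(\theta_0)<\infty$ for some $\theta_0>0$, then
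$$\frac{\tau_j}{j}\longrightarrow\sup_{\theta>0}\frac{-\log F(\theta)}{\theta}=S^*$$
almost surely on the event of survival. Its hypothesis holds because $1<\mu<\infty$.

Every birth age is at least one, so $S^*\ge1$. If $\sum_{s\le s_0}\chi(s)>1$, then $F(\theta)\ge e^{-\theta s_0}$, so $S^*\le s_0<\infty$.

Let $e_*$ be the survival probability, which is positive because $\mu>1$. On extinction, $\tau_j=\infty$ for all large $j$. With $j=\lfloor T/S\rfloor$, both bounds in (20) therefore tend to $0$ if $S<S^*$ and to $e_*$ if $S>S^*$. ∎

**Proof of Corollary 5.4.** The reduction in Step 1 applies with $c_t$ in place of $c$. Here $\psi(f)=f$ and $w_{t+1}=(1-\eta)w_t-\eta z_t$, so
$$c_{t+1}=\big((1-\eta)^2+\eta^2d/B\big)c_t.$$
The normalized overlaps satisfy
$$f_{t+1}^{2j}=(1-\rho)f_t^{2j}+\rho f_t^{2j-2},\qquad f_0^{2j}=1\quad(j\ge0),$$
where $f_t^{-2}=0$. The solution is $f_T^{2j}=\Pr\{\mathrm{Binomial}(T,\rho)\le j\}$. By the law of large numbers, the optimal speedup is $1/\rho$. The factor $c_{t+1}/c_t$ is smallest at $\eta=B/(B+d)$, where $\rho=B/(B+d)$. ∎
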